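# On the Gaussian approximation of experiments of growing dimension

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In [1], L. Le Cam proved a central limit theorem for empirical measures of independent observations. Under an entropy condition, the Vapnik-Červonenkis exponent of his classes could grow like $n^\gamma$, $\gamma<1/2$, and he left open the best possible speed. His motive was statistical: once each observation is replaced by its log likelihood function, the empirical measure is sufficient.

For a sufficient statistic, the natural central limit theorem would say that the whole experiment is close to a Gaussian shift experiment, for all bounded decision problems at once. Le Cam obtained such a theorem in [2]. In essence, it requires a Lindeberg condition for pairs of parameter points and a *bounded* metric dimension. The present paper determines how fast that dimension may grow, and the exact order of the worst error.

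The observations are independent and otherwise arbitrary. Our bounds involve a Lyapunov coefficient $\beta$, defined in (1) from pairs of parameter points. For $n$ identically distributed observations satisfying the third moment condition (2), one has $\beta=O(n^{-1/2})$. There are three results.

First, consider experiments with Lyapunov coefficient at most $\beta\le1$ and Hellinger metric dimension at most $D$, a positive integer. The largest possible Le Cam distance from such an experiment to the set of Gaussian shift experiments is, up to absolute constants,
$$\min\{1,\ \sqrt D\,\beta^{2/(D+6)}\}.$$
For $\beta$ of order $n^{-1/2}$, Gaussian approximation is therefore guaranteed up to $D=2\log n/\log\log n$, and the factor 2 cannot be increased.

Second, if the restriction on the dimension is replaced by a bound $N\ge2$ on the number of parameter points, the exact order is $\min\{1,(\beta^2N)^{1/6}\}$.

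Third, for samples from one fixed family satisfying (2), Gaussian approximation holds when the Hellinger covering numbers are $o(\varepsilon^{-2})$. It can fail when they are $O(\varepsilon^{-2})$. This boundary concerns the covering numbers themselves, not their logarithms. The entropy conditions that give central limit theorems for empirical processes are thus very far from sufficient for experiments.

Much is known for particular models. Nussbaum [3] proved the equivalence of density estimation and white noise for Hölder densities of order above 1/2 that are bounded away from zero. Brown and Zhang [4] showed that the order 1/2 is not enough. Rates were obtained by Carter [5] for multinomial experiments and by Ray and Schmidt-Hieber [6] for Hölder classes. These works use linear structure, which permits much larger dimensions than ours. We know of no earlier sharp bound that depends only on metric properties of the parameter set. Ours are worst case bounds, and we make no attempt to obtain reasonable constants.

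Section 2 gives the definitions and a coupling lemma, proved by the martingale embedding method of Eldan, Mikulincer and Zhai [7]. Section 3 proves the basic inequality. Like [3], it couples likelihood processes and splits the sample, but it localizes by the posterior distribution instead of a preliminary estimate. Section 4 derives the upper bounds, and Section 5 shows that they cannot be improved.

## 2. Notations and main definitions

Let $\mathcal E$ be the experiment given by product measures $P_\theta=\prod_{j\le n}p_{\theta,j}$, $\theta\in\Theta$. We use the same letters for measures and their densities. For $s,t\in\Theta$ put
$$d_j^2(s,t)=4\int(\sqrt{p_{s,j}}-\sqrt{p_{t,j}})^2\le8,\qquad d^2=\sum_jd_j^2 .$$
For $J\subset\{1,\dots,n\}$, put $d_J^2=\sum_{j\in J}d_j^2$. The *Lyapunov coefficient* of $\mathcal E$ is
$$\beta=\sup_{s,t}\ \frac1{(1+d(s,t))^3}\sum_j\int\frac{|\sqrt{p_{s,j}}-\sqrt{p_{t,j}}|^3}{\sqrt{p_{s,j}}+\sqrt{p_{t,j}}}. \tag{1}$$
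The sum in (1) is at most $d^2/4$, so $\beta$ is always finite. For a sequence of experiments, $\beta\to0$ is Lindeberg's condition for the square roots of the densities, uniformly over pairs at bounded distance.

Suppose the observations are identically distributed, and that any two members $p,q$ of the family satisfy
$$\int\frac{|\sqrt p-\sqrt q|^3}{\sqrt p+\sqrt q}\le A\,h^3(p,q),\qquad h^2(p,q)=\int(\sqrt p-\sqrt q)^2. \tag{2}$$
Then $\beta\le An^{-1/2}$.

DEFINITION. *The experiment has dimension at most $D$ if, for each $r>0$, each subset of $\Theta$ of $d$-diameter at most $2r$ can be covered by at most $2^D$ sets of diameter at most $r$.*

A *Gaussian shift experiment* consists in observing a point $a_\theta$ of a Hilbert space with standard Gaussian noise added. We write $\mathcal G=\{G_\theta\}$ for the one with $a_\theta=(2\sqrt{p_{\theta,j}})_{j\le n}$, so that $|a_s-a_t|=d(s,t)$. The experiments formed from the indices $j\in J$ alone are $\mathcal E_J$ and $\mathcal G_J$.

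The $j$-th factor has Hellinger affinity $1-d_j^2/8$ in $\mathcal E$ and $\exp(-d_j^2/8)$ in $\mathcal G$. It follows that the $L_1$-norms $\|P_s-P_t\|$ and $\|G_s-G_t\|$ are at most $d(s,t)$.

A decision problem is given by a finitely supported prior $x$ and a finite set $\mathcal A\subset[-1,1]^\Theta$ of payoff functions. Its value is
$$V(\mathcal E,x)=\int\max_{a\in\mathcal A}\sum_\theta a(\theta)\,x_\theta\,dP_\theta .$$
Le Cam's distance $\Delta(\mathcal E,\mathcal F)$ is the supremum of $|V(\mathcal E,x)-V(\mathcal F,x)|$ over all such problems. It coincides with the usual distance defined by randomizations and $L_1$-norms [8, Chapter 2]. Upper bounds need therefore be proved only for finite $\Theta$.

The letters $C$ and $c$, and the constants implied by $O(\cdot)$ in Lemmas 2 and 3, are positive absolute constants.

LEMMA 1. *Let $\xi_j$ be finitely many independent, centered, finitely valued vectors in a Euclidean space, with $|\xi_j|\le1$. Let $S$ be their sum and $\Gamma$ its covariance. One can couple $S$ with a vector $G$ of law $N(0,\Gamma)$ so that, for every unit vector $u$,*
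$$E\langle u,S-G\rangle^2\le10\,(1+\log^+\langle u,\Gamma u\rangle).$$

Proof. By restriction to the range of $\Gamma$, we may assume $\Gamma$ invertible. Let $\pi_j(\tau)$, $\tau\ge0$, be independent Wright-Fisher diffusions started at the laws of the $\xi_j$. These are continuous martingales with values in the probability vectors, with $d\langle\pi(x),\pi(y)\rangle=\pi(x)(\delta_{xy}-\pi(y))\,d\tau$; see [9, Chapter 10]. For $x\ne y$, the expectation of $\pi(x)\pi(y)$ is $e^{-\tau}$ times its initial value. Hence $\pi_j$ converges to a point mass, whose location has the law of $\xi_j$.

The sum $S(\tau)$ of the means of the $\pi_j(\tau)$ is thus a martingale leading from 0 to a copy of $S$. Its covariance rate is
$$Q=\sum_jE[z_jz_j^{\mathsf T}\mid\pi_j(\tau)],$$
where $\sqrt2\,z_j$ is the difference of two conditionally independent draws from $\pi_j(\tau)$. We have $|z_j|^2\le2$ and $\bar Q:=EQ=e^{-\tau}\Gamma$.

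Let $T$ be the symmetric solution of $T\bar Q+\bar QT=Q-\bar Q$. Fix $Q$, and let $g$ have law $N(0,\bar Q)$. Then $(I+T)g$ has covariance $Q+T\bar QT$. We can therefore write it as $g'+g''$, where $g'$ and $g''$ are independent with covariances $Q$ and $T\bar QT$, and the triple $(g,g',g'')$ is Gaussian. Since $g'-g=Tg-g''$,
$$\operatorname{Var}\langle u,g'-g\rangle\le\min\{4|\bar Q^{1/2}Tu|^2,\ 2\langle u,(Q+\bar Q)u\rangle\}. \tag{3}$$

Write $g=Rg'+R'\eta$, with $\eta$ standard normal and independent of $g'$. The matrices $R,R'$ can be taken measurable in $(\tau,Q)$. With an independent Brownian motion $B$, put $G=\int_0^\infty(R\,dS+R'\,dB)$. Its covariance rate is the nonrandom matrix $\bar Q$, so $G$ has law $N(0,\Gamma)$. The variance rate of $\langle u,S-G\rangle$ is the left side of (3).

It remains to estimate $T$. Use an eigenbasis of $\bar Q$, with eigenvalues $\lambda_r$. The solution $T_z$ of $T_z\bar Q+\bar QT_z=zz^{\mathsf T}$ has entries $z_rz_s/(\lambda_r+\lambda_s)$. Put $\phi_z(\lambda)=\sqrt\lambda\,\langle z,(\bar Q+\lambda)^{-1}u\rangle$. For $|z|^2\le2$,
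$$|\bar Q^{1/2}T_zu|^2=\sum_sz_s^2\,\phi_z(\lambda_s)^2\le2\sup\phi_z^2\le2\int_0^\infty\{\phi_z^2+(\lambda\phi_z')^2\}\frac{d\lambda}\lambda .$$
Now
$$\sum_jE\phi_{z_j}(\lambda)^2=\sum_r\frac{u_r^2\,\lambda\lambda_r}{(\lambda+\lambda_r)^2},$$
whose integral against $d\lambda/\lambda$ is $|u|^2\le1$. The corresponding sum for $(\lambda\phi')^2$ is at most one quarter as large. By independence and Jensen's inequality,
$$E|\bar Q^{1/2}Tu|^2\le\sum_jE|\bar Q^{1/2}T_{z_j}u|^2\le5/2 .$$
The expectation of (3) is therefore at most $\min\{10,\,4e^{-\tau}\langle u,\Gamma u\rangle\}$. Integration in $\tau$ completes the proof.

## 3. A splitting argument

In this section $\Theta$ is finite, $\beta>0$, and $\mathcal A$ is fixed. We may assume the sample spaces finite. Indeed, take increasing finite partitions that generate the densities. Along them the densities converge in $L_1$, and so $d$, $\beta$ and the values $V$ all converge.

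LEMMA 2. *For $J\subset\{1,\dots,n\}$ put $A_J(s,t)=(1+d(s,t))\exp\{d_J^2(s,t)/2\}$. Then, for every prior $x$,*
$$|V(\mathcal E_J,x)-V(\mathcal G_J,x)|\le C\beta^{1/3}\Big\{\sum_{s,t}\sqrt{x_sx_t}\;A_J(s,t)^6\Big\}^{1/6}.$$

Proof. Discard the points where $x_t=0$, and fix $o\in\Theta$. Sums over $j$ run through $J$, and expectations are taken under $o$. Let $L_t$ and $L_t'$ be the likelihood ratios of $t$ to $o$ in $\mathcal E_J$ and $\mathcal G_J$. In $\mathcal E_J$, the singular part has mass $1-EL_t$. Thus any coupling of the vectors $L$ and $L'$ gives
$$|V(\mathcal E_J,x)-V(\mathcal G_J,x)|\le\sum_tx_t\{E|L_t-L_t'|+1-EL_t\}=2\sum_tx_tE(L_t'-L_t)^+ .$$
By Schwarz's inequality,
$$E(L_t'-L_t)^+\le e^{d_J^2(o,t)/2}\rho_t,\qquad \rho_t=\big\|\min\{1,|\log L_t-\log L_t'|\}\big\|_2. \tag{4}$$

Put
$$b_t=\beta(1+d(o,t))^3,\qquad e_t=b_t^{1/3}x_t^{-1/6}.$$
We shall construct one coupling for which $\rho_t\le Ce_t$ for all $t$. This inequality is automatic when $b_t>1$, so only points with $b_t\le1$ need attention.

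*Expansion of the likelihoods.* Let $y_j=y_{t,j}=(p_{t,j}/p_{o,j})^{1/2}-1$. Let $\sigma_j$ be the mass that $p_{t,j}$ gives to $\{p_{o,j}=0\}$, and let $u_j=d_j^2(o,t)/4$. Then
$$Ey_j=-u_j/2,\qquad Ey_j^2+\sigma_j=u_j,\qquad\sum_j\Big\{E\frac{|y_j|^3}{2+y_j}+\sigma_j\Big\}\le b_t .$$
In particular,
$$\sum_jEy_j^21\{|y_j|>\varepsilon\}\le3b_t/\varepsilon\qquad(0<\varepsilon\le1). \tag{5}$$
By Hölder's inequality, $u_j^{3/2}$ is at most twice the $j$-th integral in (1). Hence $\sum u_j^2=O(b_t)$.

Put $S_t=2\sum(y_j-Ey_j)$ and $\tilde y_j=y_j1\{|y_j|\le1/2\}$. By (5), all $y_j$ equal $\tilde y_j$ outside an event of probability $O(b_t)$. When they do,
$$\log L_t=S_t-\sum u_j-\sum\tilde y_j^2+O\Big(\sum|\tilde y_j|^3\Big).$$
The last sum has expectation $O(b_t)$. The sum $\sum\tilde y_j^2$ has expectation $\sum u_j-O(b_t)$ and variance $O(b_t)$. Consequently
$$E\min\{1,|\log L_t-S_t+d_J^2(o,t)/2|^2\}=O(b_t). \tag{6}$$

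In the Gaussian experiment, split $\sqrt{p_{t,j}}-\sqrt{p_{o,j}}$ into $(y_j-Ey_j)\sqrt{p_{o,j}}$, a multiple of $\sqrt{p_{o,j}}$, and a part carried by $\{p_{o,j}=0\}$. These lie in three orthogonal subspaces that do not depend on $t$. Therefore
$$\log L_t'=X_t+X_t'-d_J^2(o,t)/2, \tag{7}$$
where $X$ and $X'$ are centered Gaussian vectors, $X$ has the covariance of $(S_t)$, and $\operatorname{Var}X_t'=\sum(u_j^2+4\sigma_j)=O(b_t)$.

*The coupling.* Put $\varepsilon_t=(b_tx_t)^{1/3}\le1$, so that
$$b_t/\varepsilon_t=e_t^2,\qquad \varepsilon_t^2/e_t^2=x_t .$$
For $i\ge0$, let $y_{t,j}^{(i)}$ be $y_{t,j}$ restricted to the event $2^{-i-1}\varepsilon_t<|y_{t,j}|\le2^{-i}\varepsilon_t$. Only finitely many of these are nonzero. Let $\xi_j$ be the vector whose coordinate with index $(t,i)$ is
$$\frac{2^{i/2}}{3e_t}\big(y_{t,j}^{(i)}-Ey_{t,j}^{(i)}\big).$$
Then $|\xi_j|^2\le\frac49\sum_{t,i}2^{-i}x_t\le1$. By (5), the coordinate $(t,i)$ of $\sum\xi_j$ has variance at most $4^i$.

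Apply Lemma 1. By conditional sampling, extend the coupling to all the observations on one side and to the whole Gaussian noise on the other. In $L_2$, the $i$-th piece contributes $O(2^{-i/2}\sqrt{1+i}\;e_t)$ to $S_t-X_t$. By (5), the remaining piece, where $|y_{t,j}|>\varepsilon_t$, has variance $O(e_t^2)$, and so has its Gaussian counterpart. Thus $\|S_t-X_t\|_2=O(e_t)$. Since $b_t^{1/2}\le e_t$, relations (6) and (7) give $\rho_t\le Ce_t$.

*Choice of $o$.* By (4) and Jensen's inequality, the difference of the two values is at most
$$C\beta^{1/3}\sum_tx_t^{5/6}A_J(o,t)\le C\beta^{1/3}\Big\{\sum_t\sqrt{x_t}\,A_J(o,t)^3\Big\}^{1/3}.$$
Average the expression in braces over $o$, with weights proportional to $\sqrt{x_o}$. By Schwarz's inequality the average is at most $\{\sum_{o,t}\sqrt{x_ox_t}A_J(o,t)^6\}^{1/2}$. Some $o$ does at least as well as the average, and the lemma follows.

The factor $A_J$ grows rapidly with the distance. However, if $J$ is a small fraction of the sample and $x$ is the posterior distribution given the rest, the expectation of $\sqrt{x_sx_t}$ decreases faster still.

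PROPOSITION 1. *Let $\Theta$ be finite, and let $K=\max_s\sum_t\exp\{-d^2(s,t)/16\}$. Then*
$$\Delta(\mathcal E,\mathcal G)\le C(\beta^2K)^{1/6}.$$

Proof. Let $M=\lceil4e^{32}\rceil$. Assign the indices $j$ independently and uniformly to $M$ blocks. Pass from $\mathcal E$ to $\mathcal G$ by replacing $\mathcal E_J$ with $\mathcal G_J$, one block $J$ at a time.

At each step the other blocks form an experiment $\mathcal R$, some of whose factors are already Gaussian. Fix a prior $\pi$, and let $x$ be the posterior distribution given $\mathcal R$. For $\mathcal F=\mathcal E_J$ or $\mathcal G_J$ we have $V(\mathcal R\otimes\mathcal F,\pi)=EV(\mathcal F,x)$. Moreover, $E\sqrt{x_sx_t}$ equals $\sqrt{\pi_s\pi_t}$ times the affinity of $s$ and $t$ in $\mathcal R$. That affinity is at most $\exp\{-(d^2-d_J^2)/8\}$.

Since $d_j^2\le8$, the expectation over the choice of blocks satisfies
$$Ee^{4d_J^2}=\prod_j\Big(1+\frac{e^{4d_j^2}-1}M\Big)\le e^{d^2/32}.$$
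Averaging over both $x$ and $J$ therefore gives
$$E\sum_{s,t}\sqrt{x_sx_t}\,A_J^6\le\sum_{s,t}\sqrt{\pi_s\pi_t}\,(1+d)^6e^{-3d^2/32}\le C\sum_{s,t}\frac{\pi_s+\pi_t}2\,e^{-d^2/16}\le CK .$$
By Lemma 2 and Jensen's inequality, each of the $M$ steps changes the value by at most $C(\beta^2K)^{1/6}$ on average. The two ends of the chain do not depend on the choice of blocks. This proves the proposition.

## 4. A limit theorem

The set $\Theta$ is now arbitrary. Suppose that each of its points lies within $d$-distance $\delta$ of a subset $\Theta'$. Replacing each measure by that of a nearby point of $\Theta'$ changes every value by at most $\delta$. After averaging the payoffs, the resulting problem is one on $\Theta'$. Hence
$$\Delta(\mathcal E,\mathcal G)\le2\delta+\Delta(\mathcal E|_{\Theta'},\mathcal G|_{\Theta'}). \tag{8}$$

PROPOSITION 2. *Let $\mathcal E$ be any product experiment, with Lyapunov coefficient $\beta$.*

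(i) *If $\Theta$ has at most $N$ points, then $\Delta(\mathcal E,\mathcal G)\le C(\beta^2N)^{1/6}$.*

(ii) *If $\mathcal E$ has dimension at most $D$, where $D\ge1$, then $\Delta(\mathcal E,\mathcal G)\le C\sqrt D\,\beta^{2/(D+6)}$.*

Proof. The first assertion follows from $K\le N$.

For the second we may take $\Theta$ finite. Let $\delta\le1$, and let $\Theta'$ be a maximal subset with mutual distances exceeding $\delta$. Repeated halving shows that a ball of radius $R\ge\delta$ contains at most $(4R/\delta)^D$ points of $\Theta'$. Using shells of width $\sqrt D$, we find that for $\Theta'$
$$K\le\sum_{i\ge1}\Big(\frac{4i\sqrt D}\delta\,e^{-(i-1)^2/16}\Big)^D\le\Big(\frac{C_1\sqrt D}\delta\Big)^D,$$
where $C_1=\sum_i4ie^{-(i-1)^2/16}$.

Take $\delta=C_1\sqrt D\,\beta^{2/(D+6)}$. If this exceeds 1 there is nothing to prove, since $\Delta\le2$. Otherwise $(\beta^2K)^{1/6}\le\beta^{2/(D+6)}$, and (8) with Proposition 1 gives the result.

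COROLLARY 1. *Let $\mathcal E_n$ consist of $n$ independent observations from a member of a fixed family satisfying (2), and let $\mathcal G_n$ be the associated Gaussian experiment. Suppose the family can be covered by $o(\varepsilon^{-2})$ Hellinger balls of radius $\varepsilon$ as $\varepsilon\to0$. Then $\Delta(\mathcal E_n,\mathcal G_n)\to0$.*

Proof. Here $d=2\sqrt n\,h$. For each fixed $\delta$, we can use in (8) a set $\Theta'$ of $o(n)$ points, while $\beta^2=O(1/n)$.

## 5. Optimality considerations

We now bound from below the distance to *every* Gaussian shift experiment. As in [4], the point is that a sample can do something that Gaussian data cannot imitate. Here it will be to produce a sparse vector, with widely varying support, that is correlated with the parameter.

Let $T=\{0,1\}^q$, $k=2^q$ and $\chi_t(u)=(-1)^{\langle t,u\rangle}$. The parameter is $(t,\sigma)\in T\times\{-1,1\}$. Let $\mathcal F$ consist of $m$ independent observations $(U_j,B_j)\in T\times\{-1,1\}$, each with density
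$$1+\sigma\gamma B\chi_t(U)$$
with respect to the uniform law. Put $\delta=\gamma\sqrt m$. For $\gamma\le1/2$, the sums in (1) for $\mathcal F$ are at most
$$2m\gamma^3=2\delta^3/\sqrt m. \tag{9}$$

Let $T$ be partitioned into $\ell$ cells of equal size. Let $\mathcal H$ be a Gaussian shift experiment whose means $\nu_t$ do not depend on $\sigma$ and satisfy $|\nu_t|\le R$.

LEMMA 3. *There is an absolute constant $\omega\in(0,1/2)$ with the following property. Put $W=e^{R^2}\omega^{-4}$. Assume that $\delta\le\omega$, that $|\nu_s-\nu_t|\le\omega$ within each cell, and that*
$$\ell W^{10}\le m\le kW^{-10}.$$
*Then $\Delta(\mathcal F\otimes\mathcal H,\mathcal G')\ge\omega\delta$ for every Gaussian shift experiment $\mathcal G'$.*

Proof. Suppose the distance is less than $\omega\delta$. We shall reach a contradiction when $\omega$ is small. The implied constants do not depend on $\omega$. The prior is uniform unless two points are being compared.

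*Step 1: the form of $\mathcal G'$.* Write the means of $\mathcal G'$ as $\mu_t+\sigma v_t$, in a Euclidean space, and call its observation $Z$. Each measure of $\mathcal F$ is within $O(\delta)$ of the uniform law in $L_1$, since its chi-square distance from that law is $(1+\gamma^2)^m-1$. The $L_1$-distances between pairs differ by at most $2\omega\delta$ in the two experiments. It follows that $|v_t|=O(\delta)$, and that $|\mu_s-\mu_t|=O(\omega)$ within each cell.

For each cell $c$ choose one of its $\mu_t$ and call it $\mu_c$. Let $c(t)$ be the cell of $t$. Put $N_c=N(\mu_c,I)$, let $\bar N$ be the average of the $N_c$, and let $w_c=dN_c/d\bar N$.

Consider rules that name at most $\ell/W$ cells. In $\mathcal H$, by Schwarz's inequality, such a rule includes the true cell with probability at most $(e^{R^2}/W)^{1/2}=\omega^2$. The probability is therefore $O(\omega)$ in $\mathcal F\otimes\mathcal H$, and hence in $\mathcal G'$. Since $\sum w_c=\ell$, naming the cells with $w_c>W$ is such a rule. Thus
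$$\ell^{-1}\sum_cN_c(w_c>W)=O(\omega). \tag{10}$$

We regard $w$ as a function on $T$, constant on cells. Put $\tilde w=\omega\lfloor w/\omega\rfloor1\{w\le W\}$. This random function belongs to a fixed set $\mathcal W$ of at most $W^{2\ell}$ functions with values in $[0,W]$.

Let $\Pi$ project on the eigenvectors of $\sum_tv_tv_t^{\mathsf T}$ belonging to its $\lfloor kW^{-5}\rfloor$ largest eigenvalues, or on the whole space if there are fewer. The remaining eigenvalues are $O(\delta^2W^5)$. Let $\mathcal S\subset\mathbb R^T$ be spanned by the vectors $(\langle\Pi v_t,z\rangle)_t$, for all $z$, and the $\ell$ vectors $(\langle v_t,\mu_c-\mu_{c(t)}\rangle)_t$. Then $\dim\mathcal S\le2kW^{-5}$.

*Step 2: the decision problem.* For a sample $y=(U_j,B_j)_{j\le m}$ put
$$S_y(t)=m^{-1/2}\sum_jB_j\chi_t(U_j),$$
and let $a_y(t)$ be $S_y(t)$ truncated to $[-1,1]$. Call $y$ *good* if, for every $f\in\mathcal W$, the projection of $a_y$ on $f\mathcal S$ has norm at most $4\sqrt k\,W^{-2}$. Products of functions on $T$ are pointwise. We claim that, under the uniform law, $y$ is good with probability at least $1-\omega$.

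Let $\mathcal Y$ be the set of samples with at most $mW^{-4}$ ordered pairs $i\ne j$ such that $U_i=U_j$. Its complement has probability at most $W^4m/k\le W^{-6}$. If two members of $\mathcal Y$ differ in at most $mW^{-4}$ observations, the orthogonality of the characters gives
$$|a_y-a_{y'}|\le|S_y-S_{y'}|\le2\sqrt{2k}\,W^{-2}. \tag{11}$$

Fix $f$. The coordinates of $a_y$ are centered, bounded by 1 and pairwise independent. Hence the squared norm of its projection on $f\mathcal S$ has expectation at most $2kW^{-5}$. The set $\mathcal Y_f$ of those $y\in\mathcal Y$ for which this norm is at most $\sqrt k\,W^{-2}$ therefore has probability at least 1/2.

For a set $A$ in a product of $m$ probability spaces, the bounded differences inequality [10] applied to the Hamming distance gives
$$P(A)\,P\{\operatorname{dist}(y,A)\ge r\}\le e^{-r^2/m}.$$
Take $A=\mathcal Y_f$ and $r=mW^{-4}$, and use (11). The probability that $y$ is not good is at most $W^{-6}+2W^{2\ell}e^{-\ell W^2}\le\omega$, as claimed.

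The actions will be $a=0$ and the $a_y$ with $y$ good. The payoff of $a$ at $(t,\sigma)$ is $\sigma a(t)$. Since $a_y$ does not depend on the order of the observations, there are at most $1+(3ek/m)^m$ actions. The logarithm of the number of pairs $(a,f)$ is therefore $O(kW^{-9})$.

*Step 3: the value in $\mathcal F\otimes\mathcal H$.* Choose $a_y$ if the observed $y$ is good, and 0 otherwise. Under the uniform law, half the difference of the likelihoods of $(t,1)$ and $(t,-1)$ equals $\delta S_y(t)$, up to $O(\delta^3)$ in $L_2$. Also
$$E\,a_y(t)S_y(t)\ge E\{S_y(t)^2-S_y(t)^4/4\}\ge1/4 .$$
By Schwarz's inequality and Step 2, the value is at least $\delta/4-O(\delta\sqrt\omega)$.

*Step 4: the value in $\mathcal G'$.* Put $\zeta_t=\langle v_t,Z-\mu_{c(t)}\rangle$. Half the difference of the laws $N(\mu_t\pm v_t,I)$ is within $O(\delta^2)$, in $L_1$, of $\langle v_t,Z-\mu_t\rangle\,dN(\mu_t,I)$. This in turn is within $O(\delta\omega)$ of $\zeta_t\,dN_{c(t)}$. Writing $\bar E$ for expectation under $\bar N$, the payoff of any rule $a=a(Z)$ is therefore
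$$k^{-1}\bar E\langle a,w\zeta\rangle+O(\delta\omega).$$
We have $0\le w-\tilde w\le w1\{w>W\}+\sqrt{\omega w}$ and $\bar E\,w(t)\zeta_t^2=O(\delta^2)$. By (10) and Schwarz's inequality, replacing $w$ with $\tilde w$ costs $O(\delta\sqrt\omega)$.

Under $\bar N$, write $Z=\mu_c+Z_0$ with $c$ uniform and $Z_0$ standard normal. Then $\zeta=r+u$, where $r_t=\langle(I-\Pi)v_t,Z_0\rangle$ and $u\in\mathcal S$.

For a fixed pair $(a,f)$, the variable $\langle a,fr\rangle$ is centered normal with variance $O(\delta^2W^7k)$. The usual bound for a maximum of normal variables gives
$$\bar E\max_{a,f}\langle a,fr\rangle=O\big(\{\delta^2W^7k\cdot kW^{-9}\}^{1/2}\big)=O(\delta k/W).$$

For the other term, the definition of the actions gives $\langle a,\tilde wu\rangle\le4\sqrt k\,W^{-2}|\tilde wu|$. Since $\tilde w^2\le Ww$,
$$\bar E|\tilde wu|\le\bar E|\tilde w\zeta|+W\,\bar E|r|=O(W\delta\sqrt k).$$
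This term is thus also $O(\delta k/W)$.

The value in $\mathcal G'$ is therefore $O(\delta\sqrt\omega)$. For small $\omega$ this is incompatible with Step 3, and the lemma is proved.

PROPOSITION 3. *Let $0<b\le1$.*

(i) *For every integer $N\ge2$ there is a product experiment, with $\beta\le b$ and at most $N$ parameter points, whose distance to every Gaussian shift experiment is at least $c\min\{1,(b^2N)^{1/6}\}$.*

(ii) *For every integer $D\ge1$ there is a product experiment, with $\beta\le b$ and dimension at most $D$, whose distance to every Gaussian shift experiment is at least $c\min\{1,\sqrt D\,b^{2/(D+6)}\}$.*

Proof. (i) Put $A_0=\omega^{-40}$, and suppose first that $N\ge8A_0^2$. Use $\mathcal F$ alone, with $R=0$ and one cell. Let $k$ be the largest power of 2 not exceeding $N/2$, and let $m=\lfloor k/A_0\rfloor$. Take $\delta=c\min\{1,(b^2N)^{1/6}\}$. For small $c$, (9) gives $\beta\le b$, and Lemma 3 applies.

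If $N<8A_0^2$, observe a single sign with mean $\pm\gamma$, where $\gamma=b^{1/3}/2$. A Gaussian pair within $\gamma/2$ of this experiment has means at least $\gamma$ apart. Put $\kappa=(1+\gamma)/(1-\gamma)$. The quantity $(1+\kappa)^{-1}\int(dP_+-\kappa\,dP_-)^+$ is the value of a decision problem. It vanishes for the sign, and is at least $c\gamma$ for such a Gaussian pair.

(ii) Fix an integer $a$ with $2^a\ge(e\omega^{-4})^{10}$. Put
$$H=2a+\Big\lceil\frac2{D+6}\log_2\frac1b\Big\rceil,\qquad\delta=\frac{\omega}{3\cdot4^a}\min\{1,\sqrt D\,2^{-H}\}.$$
Then $\delta\ge c\min\{1,\sqrt D\,b^{2/(D+6)}\}$. Take $q=DH$ and $m=2^{D(H-a)}$. Regard $T$ as the set of words of length $H$ on $2^D$ letters. The cells are determined by the first $H-2a$ letters. Thus $k/m=m/\ell=2^{Da}$.

In $\mathcal F$, the distance $d_0$ from $(t,1)$ to $(t,-1)$ is at most $3\delta$. Two points with different words have squared distance $d_0^2/2$. Define positive numbers $r_0,\dots,r_{H-1}$ by
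$$d_0^2/2+2\sum_{i<l}r_i^2=4^ld_0^2,\qquad l=1,\dots,H .$$
For each $i<H$ and each word of length $H-i$, add $L$ independent normal observations of variance 1. Their mean is $\lambda_i$ if $t$ begins with that word, and 0 otherwise. Here $L$ is large and $8L(1-e^{-\lambda_i^2/8})=r_i^2$.

In the resulting product experiment, two distinct points whose words share exactly $H-l$ initial letters are at distance $2^ld_0$. The dimension is therefore at most $D$.

As $L\to\infty$, we have $L\lambda_i^2\to r_i^2$, and the contribution of the added observations to (1) tends to zero. For large $L$, (9) gives
$$\beta\le3\delta^3/\sqrt m\le D^{3/2}\,2^{-Da/2}\,2^{-(D+6)(H-2a)/2}\le b .$$
The added observations form a Gaussian shift experiment $\mathcal H$. For large $L$ its means satisfy $|\nu_t|\le2^Hd_0\le\sqrt D$, and $|\nu_s-\nu_t|\le4^ad_0\le\omega$ within cells. With $R^2=D$ we have $W^{10}\le2^{Da}$, so Lemma 3 applies.

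The examples in (i) have identically distributed observations. Those in (ii) do not. Propositions 2 and 3 together give the following.

COROLLARY 2. *Let $0<b_n\le1$, and let $D_n\ge1$ and $N_n\ge2$ be integers. Every sequence of product experiments with $\beta\le b_n$ and dimension at most $D_n$ is asymptotically equivalent to a sequence of Gaussian shift experiments if and only if*
$$D_n\,b_n^{4/(D_n+6)}\to0 .$$
*With at most $N_n$ parameter points in place of the bound on the dimension, the necessary and sufficient condition is $b_n^2N_n\to0$.*

When $b_n$ is of order $n^{-1/2}$, the second condition is $N_n=o(n)$. Taking logarithms shows that the first holds for $D_n\le2\log n/\log\log n$. It fails for $D_n\ge(2+\eta)\log n/\log\log n$, whatever $\eta>0$.

It remains to show that Corollary 1 cannot be improved, even for bounded densities and coverings in the uniform norm.

PROPOSITION 4. *There is a countable family of densities on $[0,1]$, with values in $[1/2,3/2]$, which satisfies (2) and can be covered by $O(\varepsilon^{-2})$ balls of radius $\varepsilon$ in the uniform norm, and yet has the following property. For all large $n$, the experiment of $n$ independent observations is at distance at least $c$ from every Gaussian shift experiment.*

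Proof. Let $U^{(q)}$ be the first $q$ binary digits of a point of $[0,1]$, and let $B^{(q)}$ be the next digit, coded as a sign. Put $\gamma_q=(A_02^{-q})^{1/2}$, with $A_0=\omega^{-40}$. The family consists of the constant 1 and the densities
$$1\pm\gamma_qB^{(q)}\chi_t(U^{(q)}),\qquad t\in\{0,1\}^q,\quad\gamma_q\le1/2 .$$

The functions $B^{(q)}\chi_t(U^{(q)})$ are distinct Walsh functions, hence orthonormal. The uniform distance between two members is therefore at most $\sqrt2$ times their $L_2$-distance. This gives (2). All but $4A_0\varepsilon^{-2}$ members lie within $\varepsilon$ of the constant 1, which gives the covering bound.

For large $n$, choose $q$ so that $\omega/2<\gamma_q\sqrt n\le\omega$. Then $A_0\le n\le2^q/A_0$. Restricted to the members with this $q$, the experiment is equivalent by sufficiency to $\mathcal F$ with $m=n$. Lemma 3 gives the lower bound $\omega^2/2$.
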